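# The Optimal Cost of Data-Driven Decoding for Black-Box Channels with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines, up to logarithmic factors in the exponent, the cost of designing and decoding a code for a finite-state channel (FSC) that is available only as a simulator. Two quantities govern this cost. The first is the memory $m=\log_2|\mathcal S|$. The second is the fluctuation $\rho$ of the log-probability of a randomly punctured input-output record. For every FSC with a known initial state, including channels with hidden states and arbitrary noise, we approach the symmetric capacity at total cost $\exp(\tilde O(\sqrt{m\rho}))$. Conversely, over the whole range from $\rho\approx\sqrt m$ to $\rho=m$, there are channels on which every black-box scheme of constant rate costs $\exp(\Omega(\sqrt{m\rho}))$, training included. The upper bound rests on a recursive search that estimates the channel likelihood with vanishing relative error. For channels with finite input memory, this search supplies an embedding with which the memoryless polar decoder approaches the symmetric capacity. The cost is $\exp(\tilde O(m^{3/4}))$ for linear Gaussian channels and $\exp(\tilde O(m^{7/8}))$ for Lipschitz nonlinear channels in Gaussian noise.

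## I. Introduction

Polar codes reach the symmetric capacity of memoryless channels under successive cancellation (SC) decoding, with $O(N\log N)$ operations [2]. Polarization persists for large classes of channels with memory [3], but decoding becomes expensive. The SC trellis (SCT) decoder [4] needs the channel law and $O(|\mathcal S|^3N\log N)$ operations. Receivers built on the forward-backward algorithm [5] also visit every state. If the state consists of $m$ bits, both approaches cost $2^{\Omega(m)}$.

Aharoni, Huleihel, Pfister and Permuter [1] proposed to treat the channel as a black box and to learn the decoder. Their neural SC decoder performs $O(kdN\log N)$ operations for networks of width $k$ and embeddings of dimension $d$. The number of states does not appear in this expression. However, their consistency theorem does not bound the network size or the amount of training that a channel requires.

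This leaves a basic question. When can a decoder that only simulates the channel avoid paying for its states, and what must it pay instead?

### A. Contribution

We answer this question in terms of the fluctuation $\rho$ of Definition 2. It measures how closely a record of length $n$ obeys the asymptotic equipartition property.

Theorem 1 estimates the likelihood of such a record with vanishing relative error, at cost $\exp(O(\sqrt{n\rho}\log^2n))$. It uses only simulation and assumes nothing else about the state space. Theorem 2 turns the estimator into a code whose gap to the symmetric capacity is $O((m+\rho)/n)$.

Theorem 3 gives polar codes for channels with finite input memory. The memoryless check-node and bit-node rules serve all these channels, and only the embedding and the information sets change. A common decoder was posed as a goal in [1]. Our embedding differs from the one in [1] in that it sees a window of outputs and earlier decisions.

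Theorem 4 is a matching converse, valid for all codes and all training procedures. Thus the logarithm of the optimal worst-case cost is, up to logarithmic factors, the geometric mean of the memory and the fluctuation. Theorem 5 bounds the fluctuation of linear and nonlinear channels with Gaussian noise.

### B. Related work

Neural polar decoders were extended to optimized inputs in [6], again with consistency guarantees. Reduced-state and channel-shortening receivers [7], [8] give up rate in exchange for a smaller trellis. Particle methods were used to estimate information rates in [9]. Multistage decoding [10] and Reed–Muller codes [11] reach the symmetric capacity using exact posterior probabilities. We know of no earlier characterization of the black-box cost for general FSCs.

Several ingredients of our method are known. Sampling on a tree with approximate subtree weights goes back to Sinclair and Jerrum [12]; see also [13] and the average-case analysis in [15]. Samplers that call other weighted samplers appear in [14], and adding observations in batches appears in [16]. The pinning lemma [17] shows that random observations make the remaining ones nearly independent, a fact used for parallel sampling in [18]. We also use online-to-batch conversion [19] and breadth-first sequential decoding [26]. Our use of time invariance is inspired by spatial coupling [20]. The converse combines Forney's convolutional interleaver [21] with a random oracle [22].

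The new step in the upper bound is that the costs of nested searches telescope, because the channel is causal and time invariant. The new step in the converse is a channel that hides hard blocks of length $\sqrt{m\rho}$ while fluctuating by only $\rho$.

### C. Organization

Section II defines the model. Section III presents the likelihood estimator, and Section IV presents the codes. Section V gives the converse, and Section VI gives examples. Proofs are collected in Section VII. Section VIII discusses limitations and open problems.

## II. Notations and Preliminaries

Logarithms are natural unless marked otherwise, and rates are in nats. We write $[n]=\{1,\dots,n\}$, $X^n=(X_1,\dots,X_n)$ and $X_B=(X_i)_{i\in B}$. The letters $c,C$ denote positive absolute constants. The parameter $n$ is always larger than an absolute constant. A probability is *negligible* if it is smaller than every fixed power of $1/n$. The symbol $\tilde O$ hides powers of logarithms.

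### A. Finite-State Channels

A channel $W$ is a kernel $P_{S',Y|X,S}$ with binary input, finite output alphabet $\mathcal Y$ and state space $\mathcal S$. We assume $|\mathcal Y|\le n^{10}$ and put
$$L=\log(2n|\mathcal Y|)=O(\log n).$$
Unless a code is specified, the inputs are independent and uniform. The initial state $S_0$ has a stationary distribution for these inputs and is known to the decoder. Later states may be hidden. Statements that do not mention $|\mathcal S|$ also hold for Borel state spaces.

The symmetric capacity is $\mathsf I(W)=\limsup_N \mathsf I(X^N;Y^N|S_0)/N$. Revealing every $n$-th state gives the standard bound [27]
$$n\,\mathsf I(W)\le \mathsf I(X^n;Y^n,S_n|S_0)\le \mathsf I(X^n;Y^n|S_0)+\log|\mathcal S|.\tag{1}$$

**Definition 1 (Black box).** A query either draws an initial state, or takes a state $s$ and an input $x$ and draws $(S',Y)$ from $P_{S',Y|X=x,S=s}$. The *cost* of a procedure is the total number of queries, channel uses and real arithmetic operations.

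Our algorithms store states and pass them back to the simulator, but never inspect them. If the state is the last $m$ inputs, a query amounts to replaying these inputs, so ordinary input-output access suffices.

### B. The Fluctuation of a Channel

**Definition 2 (Fluctuation bound).** Let $0\le u\le\ell\le n$ and $a\in[0,1]$. Let $B$ contain each element of $[\ell]$ independently with probability $a$, independently of the channel. The *surprisal* is
$$\Sigma=-\log P(Y_B,X_{B\cap[u]}\mid S_0,B).$$
A number $\rho\in[\sqrt n\log^2n,\;n]$ is a *fluctuation bound at length $n$* if
$$\Pr(|\Sigma-\mathbb E\Sigma|>\rho)\le n^{-20}\qquad\text{for all }u,\ell,a.$$

For a given $B$ the record takes at most $e^{nL}$ values, so $\mathbb E\Sigma^2=O(n^2L^2)$. Hence, if $\Sigma$ is within $b$ of some constant with probability $1-n^{-20}$, that constant is within $b+1$ of $\mathbb E\Sigma$.

Throughout, we write
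$$\Gamma=\exp\big(C\sqrt{n\rho}\,\log^2n\big).$$

### C. Polar Codes

We use the following consequence of the moderate-deviations theorem in [23]. For every binary-input memoryless symmetric channel and every power of two $\Lambda$, some polar code of length $\Lambda$ has rate within $C\Lambda^{-c}$ of capacity and SC block error probability at most $\Lambda2^{-\Lambda^c}$.

## III. Likelihood Estimation from a Simulator

This section constructs an estimator of $P(x^u,y^n|s_0)$. The observations are divided at random into groups. A search that accounts for $k$ groups is guided by searches that account for $k-1$ groups.

### A. Paths and Levels

Fix $u$. Let $V_0=S_0$ and $V_i=(X_i,Y_i,S_i)$. A *path* of depth $|v|=t$ is a value $v$ of $V^t=(V_0,\dots,V_t)$. Define
$$O_i=(X_i,Y_i)\ \text{ for } i\le u,\qquad O_i=Y_i\ \text{ for } i>u,$$
and let $o^n$ be the record whose likelihood is wanted.

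Set
$$K=\lceil\sqrt{n/\rho}\,\rceil,\qquad\delta=1/K,\qquad M=\lceil e^{5\rho}\rceil .$$
Draw independent uniform labels $T_1,\dots,T_n\in(0,1]$. Let $B_k=\{i:(k-1)\delta<T_i\le k\delta\}$ and $B_{\le k}=B_1\cup\dots\cup B_k$.

A path of depth $n$ *matches at level $k$* if its observations equal $o_i$ on $B_{\le k}$. Let $Z_k(v)$ be the probability that a simulated completion of $v$ matches at level $k$. Let $\mu_{k,v}$ be the law of that completion given that it matches. The target is $Z_K(s_0)$.

When the record is produced by the true path $V$, define
$$H_k(t)=\mathbb E[-\log Z_k(V^t)],\qquad J_k=H_k-H_{k-1},\qquad D_k=J_{k-1}-J_k .$$
By the Markov property and stationarity, $-\log Z_k(V^t)$ is distributed as a surprisal of Definition 2. Therefore
$$\Pr\big(|\log Z_k(V^t)+H_k(t)|>\rho\big)\le n^{-20}.\tag{2}$$

The search uses a table $\hat H_k(t)$, which is called *valid* if every entry is within $3\rho$ of $H_k(t)$. With $\hat D_k=2\hat H_{k-1}-\hat H_{k-2}-\hat H_k$, define the budgets
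$$R_1(t)=2L\delta n+4\rho,\qquad R_k(t)=18L\big(\hat D_k(t)+21\rho\big)\quad(k\ge2).$$
For a valid table and $k\ge2$,
$$18L(D_k+9\rho)\le R_k\le18L(D_k+33\rho).\tag{3}$$

To *smooth* a law of $O_i$, we mix it with the uniform law, giving the latter weight $1/n$. Every smoothed probability is at least $e^{-L}$.

### B. The Recursive Search

**Algorithm 1: $\mathsf{Search}(k,v)$.** The output is a number $\hat Z\ge0$ and a completion $\hat V$ of $v$.

1. If $k=0$, return $1$ and a simulated completion.
2. The *guide* of a path $v'$ is computed as follows. Run $\mathsf{Search}(k-1,v')$ independently $M$ times. Let $\bar Z$ be the average returned number. Let $q_i$ be the smoothed empirical law of $O_i$ over the returned paths. Set
$$g(v')=\bar Z\prod_{i\in B_k}q_i(o_i).$$
3. Compute $g(v)$. Start with the single particle $v$, and put $h(v)=1$.
4. For $t=|v|,\dots,n-1$, extend each particle $v'$ of depth $t$ by one simulated step, independently $M$ times. For each extension $v''$, compute a fresh guide and set
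$$h(v'')=\min\{Mh(v'),\;e^{R_k(t+1)}g(v'')/g(v)\}.$$
Keep $v''$ as a particle with probability $h(v'')/(Mh(v'))$.
5. Let $\hat Z$ be the sum of $1/h$ over the particles of depth $n$ that match at level $k$. Choose $\hat V$ among them with probability proportional to $1/h$.

The search stops and returns $0$, with a simulated completion, in three cases: if $g(v)=0$, if no final particle matches, or if more than $e^{R_k(|v|)+R_k(t)}$ particles are kept at some depth $t$.

**Algorithm 2: Design.** For each $u$, set $\hat H_0(t)=\hat H_k(n)=0$. Then, for $k=1,\dots,K$ and $t=n-1,\dots,0$:

1. Set $\hat H_k(t)=\hat H_k(t+1)$ provisionally.
2. Simulate a fresh path $V$ and fresh labels. Run $\mathsf{Search}(k,V^t)$ on the record of $V$.
3. Replace $\hat H_k(t)$ by $-\log\hat Z$.

The estimator $\hat P(x^u,y^n|s_0)$ draws fresh labels and outputs the number returned by $\mathsf{Search}(K,s_0)$.

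### C. Accuracy and Computational Complexity

**Theorem 1 (Likelihood estimation).** *Let $\rho$ be a given fluctuation bound at length $n$. With probability at least $1-n^{-2}$, Algorithm 2 finishes at cost at most $\Gamma$ and all its entries are within $2\rho$ of their targets. In that case each evaluation of $\hat P$ costs at most $\Gamma$, and the following hold for every $0\le u\le n$.*

1. *For every argument, $\mathbb E\hat P(x^u,y^n|s_0)\le P(x^u,y^n|s_0)$.*
2. *For a record drawn from the channel,*
$$\mathbb E\left|\frac{\hat P(X^u,Y^n|S_0)}{P(X^u,Y^n|S_0)}-1\right|\le n^{-5}.$$

The guide treats the observations in $B_k$ as independent. The proof shows that this costs a factor $\exp(\tilde O(D_k(t)+\rho))$ in the number of particles. Along nested calls the level decreases and the depth does not decrease. Time invariance then bounds the sum of the $D_k(t)$ by $Ln/K$. The total exponent is $\tilde O(n/K+K\rho)$, which explains the choice of $K$. The full proof is in Section VII.

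## IV. Data-Driven Codes

The encoder and decoder may share random bits. These can be fixed by averaging, as with the frozen bits of a polar code.

### A. General Finite-State Channels

**Theorem 2 (Achievability).** *Let $\rho$ be a given fluctuation bound at length $n$. There is a black-box scheme of block length $n$ whose design, encoding and decoding cost at most $\Gamma$ in total. Its error probability, including failure of the design, is at most $1/n$. Its rate is at least*
$$\frac{\mathsf I(X^n;Y^n|S_0)-C\rho}{n}\;\ge\;\mathsf I(W)-\frac{\log|\mathcal S|+C\rho}{n}.$$

The code is a random linear tree code. Its parity checks are placed according to the table from Algorithm 2.

### B. Polar Codes with a Common Decoder

Suppose that the state is the last $m$ inputs. Arrange the data in $\Lambda$ rows of length $n$, and precede each row by $m$ shared uniform pilot bits. Each column is a polar codeword plus a shared uniform dither. The columns are decoded in order, as in [10].

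In each row, the embedding $e_i$ of the $i$-th bit is
$$\frac{\hat P(\hat x^{i-1}1,y^n|s_0)}{\hat P(\hat x^{i-1}0,y^n|s_0)+\hat P(\hat x^{i-1}1,y^n|s_0)},\tag{4}$$
rounded to $\{1/n,\dots,1-1/n\}$, with $0/0=1/2$. A table of $n-1$ entries per column converts $e_i$ to a log-likelihood ratio. The memoryless SC decoder then decodes the column.

**Theorem 3 (Polar codes).** *Let $\rho$ be a fluctuation bound at length $n\ge m$, and suppose that Algorithm 2 has succeeded. For every power of two $\Lambda$, there are information sets and tables for which this code, of length $N=\Lambda(n+m)$, has rate at least*
$$\mathsf I(W)-C\frac{m+\log n}{n}-C\Lambda^{-c}$$
*and block error probability at most $N2^{-\Lambda^c}$. Decoding costs $O(N\log N+N\Gamma)$.*

## V. A Matching Lower Bound

A black-box scheme consists of a design phase, an encoder and a decoder. For the converse, all three may query the channel, know $S_0$, share randomness and perform unlimited computation. Training samples count as queries.

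**Theorem 4 (Converse).** *Let $m$ be large and $\sqrt m\log^2m\le\rho\le m$. There is a family of binary-output FSCs in which every channel has:*

- *at most $2^m$ states;*
- *symmetric capacity at least $0.6$;*
- *the fluctuation bound $\max\{\rho,\sqrt n\log^2n\}$ at every length $m\le n\le m^{3/2}$.*

*Suppose that a scheme makes at most $Q$ queries, uses the channel $N$ times and has rate $R>0$. If its error probability is at most $1/4$ on every channel of the family, then*
$$Q+N+1\ge\exp\big(cR\sqrt{m\rho}\,\big).$$

Theorems 2 and 4 together give the main conclusion.

**Corollary 1 (Optimal cost).** *Fix $\varepsilon\in(0,1/2)$. Let $m$ be large, $n=\lceil Cm/\varepsilon\rceil$ and $\sqrt n\log^2n\le\rho\le m$. Consider all binary-output FSCs with at most $2^m$ states and fluctuation bound $\rho$ at length $n$. Let $\mathsf T$ be the least worst-case black-box cost of communicating within $\varepsilon$ of the symmetric capacity, with error probability at most $1/4$. Then*
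$$c\sqrt{m\rho}\;\le\;\log\mathsf T\;\le\;C_\varepsilon\sqrt{m\rho}\,\log^2m .$$

In particular, no data-driven method has a total cost that is independent of the memory, even when $\rho=\tilde O(\sqrt m)$.

## VI. Examples

Write the inputs as $\pm1$, let $m\le n$, and consider
$$\tilde Y_i=\varphi(X_{i-m},\dots,X_i)+\sum_{j=0}^m b_j\eta_{i-j},$$
where the $\eta_i$ are independent standard Gaussians. The state holds the last $m$ inputs and any past noise variables that are needed. Let $Y_i$ be $\tilde Y_i$ clipped to $[-2n,2n]$ and quantized with step $n^{-3}$.

**Theorem 5 (Fluctuation of Gaussian channels).** *Fix $P\ge1$, and let $n$ be large in terms of $P$.*

1. *Suppose that $\varphi$ is linear, $\mathbb E\varphi^2\le P$ and $\sum b_j^2\le P$. Suppose also that the covariance of $n$ consecutive noise samples, given the initial state, is at least $I/P$. Then $\sqrt n\log^2n$ is a fluctuation bound.*
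2. *Suppose that the noise is white with unit variance and that $\mathbb E\varphi^2\le P$. Suppose also that changing any $k$ inputs changes the noiseless output sequence by at most $Pk$ in squared norm. Then $n^{3/4}\log n$ is a fluctuation bound.*

*In both cases, quantization reduces $\mathsf I(X^n;\tilde Y^n|S_0)$ by at most $1$.*

The first case includes the intersymbol interference and moving-average channels of [1]. The second includes cascades of a fixed number of bounded-gain filters and Lipschitz nonlinearities. For white noise and a fixed gap to the symmetric capacity, the resulting costs are as follows.

| Channel with memory $m$ | SCT factor | Factor $\Gamma$ in Theorem 3 |
|---|---|---|
| Linear, arbitrary taps of bounded energy | $2^{3m}$ | $\exp(O(m^{3/4}\log^3m))$ |
| Nonlinear, Lipschitz | $2^{3m}$ | $\exp(O(m^{7/8}\log^{5/2}m))$ |

## VII. Proofs

### A. Proof of Theorem 1

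Assume first that the table is valid. We begin with a property that holds for every record.

Condition on $g(v)>0$ and remove the cap on the number of particles. A *marked path* is a path together with the guide values drawn along it. Induction on $t$ in Step 4 gives, for every nonnegative function $\phi$,
$$\mathbb E\sum_{\text{particles of depth }t}\phi=\mathbb E[h\phi].\tag{5}$$
The right side refers to one simulated extension of $v$ to depth $t$, with independently computed guides. Stopping can only decrease $\hat Z$. Hence, for every set $\mathcal A$ of complete paths,
$$\mathbb E\big[\hat Z\,\mathbf 1\{\hat V\in\mathcal A\}\big]\le Z_k(v)\,\mu_{k,v}(\mathcal A).\tag{6}$$
This proves the first assertion of the theorem.

Let $G_k(v,t')$ be the expected level-$k$ guide of a simulated extension of $v$ to depth $t'$.

**Definition 3 (Good paths).** Fix the labels and the record on $B_{\le k}$. A complete path $v^n$ is *$k$-good* if the following hold for all $0\le t\le t'\le n$.

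- (G1) $G_k(v^t,t')\le e^{\rho}Z_k(v^t)$.
- (G2) $g(v^t)\ge e^{4\rho-R_k(t)}Z_k(v^t)$ with probability at least $1-e^{-\rho}$ over the computation of the guide.
- (G3) $Z_k(v^{t+1})\le e^{3\rho}Z_k(v^t)$ if $t<n$.

Every path is $0$-good.

Let $\mathcal F_{k,t}$ be generated by $V^t$ and by the indices, labels and observations in $B_{\le k}$. Given $\mathcal F_{k,t}$, the true path has law $\mu_{k,V^t}$. Put
$$\theta_k(t)=\Pr(V\text{ is }k\text{-good}\mid\mathcal F_{k,t}).$$

The first lemma controls the cost, and the other two control the accuracy.

**Lemma 1 (Time invariance).** *We have $0\le H_k(t)-H_k(t+1)\le L$ and $D_k(t)\ge0$. Whenever $t_K\le t_{K-1}\le\dots\le t_2$,*
$$\sum_{k=2}^KD_k(t_k)\le\delta Ln.$$

**Lemma 2 (Search).** *Let $Z_k(v)>0$, and let $\theta$ be the $\mu_{k,v}$-probability of the $k$-good paths. Then $\mathsf{Search}(k,v)$ satisfies*
$$\Pr\big(\hat Z<(\theta-n^{-10})Z_k(v)\big)\le n^{-10}.$$

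**Lemma 3 (Guide).** *Let $1\le k<K$ and $0\le t\le n$. The probability that $\theta_k(t)\ge1/n$ and that (G2) fails at $V^t$ on level $k+1$ is $O(n^{-10})$.*

Lemma 3 needs only a fraction $1/n$ of the posterior to be good. This keeps failure probabilities from multiplying across the levels.

*Accuracy.* Let $p_k$ be the probability that $V$ is not $k$-good.

Searches of level $k-1$ do not read $o_{B_k}$, and $\prod_{i\in B_k}q_i$ is a probability law. By (6), the sum of $G_k(v,t')$ over all values of $o_{B_k}$ is therefore at most $Z_{k-1}(v)$. Given $V^t$, the labels and the earlier groups, $O_{B_k}$ has law $Z_k(V^t)/Z_{k-1}(V^t)$. Thus
$$\mathbb E\big[G_k(V^t,t')/Z_k(V^t)\big]\le1,$$
and (G1) fails with negligible probability.

By (2) and Lemma 1, (G3) fails with probability $O(n^{-19})$.

On level 1 we have $g\ge e^{-L|B_1|}$ and $Z_1\le1$. So (G2) holds unless $|B_1|>2\delta n$, an event of negligible probability.

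For the higher levels, $\theta_k(t)$ is a martingale in $t$ with mean $1-p_k$. Doob's inequality gives
$$\Pr\big(\min_t\theta_k(t)<1/n\big)\le\frac{p_k}{1-1/n}.$$
Together with Lemma 3, this yields $p_{k+1}\le p_k/(1-1/n)+n^{-8}$. Since $p_0=0$ and $K\le n^{1/4}$, every $p_k$ is at most $n^{-7}$.

Write $Z=Z_k(V^t)$. By (6) and Lemma 2, the output of $\mathsf{Search}(k,V^t)$ satisfies
$$\mathbb E|\hat Z/Z-1|\le2\,\mathbb E(1-\hat Z/Z)_+\le2(p_k+2n^{-10})\le n^{-5}.\tag{7}$$
The case $k=K$, $t=0$ is the second assertion of the theorem.

*Cost.* Consider a call of level $k$ that starts at depth $t_k$. Its particles of depth $t'_k\ge t_k$ account for at most
$$2M^2e^{R_k(t_k)+R_k(t_k')}$$
calls of level $k-1$. Each of these starts at a depth $t_{k-1}\ge t_k'$. Along a chain of calls, both $(t_k)$ and $(t'_k)$ are therefore ordered as in Lemma 1.

There are at most $(n+1)^{2K}$ such pairs of sequences. By (3) and Lemma 1, the logarithm of the total cost is
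$$O(\delta L^2n+KL\rho)=O(\sqrt{n\rho}\log^2n).$$

*Design.* Suppose that the entries computed so far are within $2\rho$ of their targets. By Lemma 1, the provisional entry is within $3\rho$. The call $\mathsf{Search}(k,V^t)$ reads only entries of level at most $k$ and depth at least $t$. It thus behaves exactly as it would with a complete valid table.

By (2) and (7), the new entry is within $\rho+1$ of $H_k(t)$, except with probability $3n^{-5}$. A union bound over the $(n+1)nK$ entries completes the proof. ∎

#### 1) Proof of Lemma 1

All entropies here are conditioned on the labels, and all observations are restricted to times after $t$. Then
$$H_k(t)=\mathsf H(O_{B_{\le k}}|S_t),\qquad J_k(t)=\mathsf H(O_{B_k}|O_{B_{\le k-1}},S_t).$$
The groups are exchangeable and conditioning reduces entropy, so $D_k\ge0$.

Let $O'$ be $O$ with the two symbols $X_u$ and $Y_n$ deleted, when they are present. Shifting time by one step gives
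$$H_k(t+1)=\mathsf H(O'_{B_{\le k}}|S_t),\qquad J_k(t+1)=\mathsf H(O'_{B_k}|O'_{B_{\le k-1}},S_t).$$
The first identity gives $0\le H_k(t)-H_k(t+1)\le L$. Each deleted symbol belongs to group $k$ with probability $\delta$, so the second gives
$$J_k(t)\le\mathsf H(O'_{B_k}|O_{B_{\le k-1}},S_t)+\delta L\le J_k(t+1)+\delta L .$$
Also, $J_k(n)=0$ and $J_k\ge0$. For $K\ge2$, regrouping the sum gives
$$\sum_{k=2}^KD_k(t_k)=J_1(t_2)+\sum_{k=2}^{K-1}\big(J_k(t_{k+1})-J_k(t_k)\big)-J_K(t_K).$$
This is at most $\delta L(n-t_2)+\delta L(t_2-t_K)\le\delta Ln$. ∎

#### 2) Proof of Lemma 2

The cases $k=0$ and $\theta=0$ are immediate. Otherwise (G1) and (G2) hold at $v$. Put $Z=Z_k(v)$. Except with probability $2e^{-\rho}$,
$$e^{4\rho-R_k(|v|)}Z\le g(v)\le e^{2\rho}Z .$$
Condition on such a value of $g(v)$.

By (5) and (G1), the expected number of particles of depth $t>|v|$ is at most
$$e^{R_k(t)}G_k(v,t)/g(v)\le e^{R_k(|v|)+R_k(t)-3\rho}.$$
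The cap is thus exceeded with negligible probability, and we may remove it.

Call a complete marked path *fine* if it matches, is $k$-good, and all its guides below $v$ satisfy the inequality in (G2). Along a fine path, induction with (G3) and $M\ge e^{5\rho}$ gives
$$h(v')\ge e^{2\rho}Z_k(v')/Z\qquad(|v'|>|v|).\tag{8}$$

Let $z(v')$ be the probability that the marked prefix $v'$ extends to a fine path. Then $z(v')\le Z_k(v')$. By (G2), $z(v)\ge(\theta-ne^{-\rho})Z$.

Let $A_t$ be the sum of $z(v')/h(v')$ over the particles of depth $t$. Given these particles, $A_{t+1}$ is a sum of independent terms with total mean $A_t$. By (8), each term lies in $[0,e^{-2\rho}Z]$. The conditional variance is therefore at most $e^{-2\rho}ZA_t$. It follows that
$$\mathbb EA_n=z(v),\qquad\operatorname{Var}A_n\le ne^{-2\rho}Z^2 .$$
Since $\hat Z\ge A_n$, Chebyshev's inequality proves the lemma. ∎

#### 3) Proof of Lemma 3

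We omit the arguments $t$ and $V^t$. Let
$$\mathcal F=\mathcal F_{k,t},\qquad U=[n]\setminus B_{\le k},\qquad\kappa=\frac{\delta}{1-k\delta}\le1,\qquad\Delta=D_{k+1}+9\rho .$$
A *predictor* is an $\mathcal F$-measurable family of laws $q_i$ whose probabilities are all at least $e^{-2L}$. Its loss on a complete path is
$$d(q)=\kappa\sum_{i\in U}\log\frac1{q_i(O_i)} .$$
Given $V$ and $\mathcal F$, each $i\in U$ belongs to $B_{k+1}$ independently with probability $\kappa$. By Hoeffding's inequality, except with negligible probability,
$$\Big|\sum_{i\in B_{k+1}}\log\frac1{q_i(O_i)}-d(q)\Big|\le\rho.\tag{9}$$

*Step 1: a lower bound for every predictor.* The conditional law of $O_{B_{k+1}}$ is $Z_{k+1}/Z_k$. By Markov's inequality,
$$\prod_{i\in B_{k+1}}q_i(O_i)\le e^\rho Z_{k+1}/Z_k$$
except with probability $e^{-\rho}$. With (2) and (9), each predictor satisfies, except with probability $O(n^{-20})$,
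$$d(q)\ge J_{k+1}-4\rho.\tag{10}$$

*Step 2: a predictor that nearly attains it.* Let $a_0=(k-1)\delta$ and $a\in[a_0,k\delta]$. Let $q_i^a$ be the smoothed conditional law of $O_i$, given $V^t$ and the observations with labels less than $a$. Put
$$\lambda_i(a)=-\log q_i^a(O_i)\in[0,L],\qquad q_i^*=\frac1\delta\int_{a_0}^{k\delta}q_i^a\,da .$$
Smoothing multiplies each probability by at least $1-1/n$. The chain rule therefore gives
$$\sum_{i\in B_k}\lambda_i(T_i)\le\log(Z_{k-1}/Z_k)+2 .$$

Condition on $V$ and reveal the labels in increasing order. Consider
$$\mathcal M_a=\sum_{i:\,a_0<T_i\le a}\lambda_i(T_i)-\frac1{1-a}\sum_{i:\,T_i>a}\int_{a_0}^a\lambda_i(a')\,da' .$$
An unrevealed label arrives at rate $1/(1-a)\le1/\delta$. Its arrival causes a jump of size
$$\lambda_i(a)+\frac1{1-a}\int_{a_0}^a\lambda_i\;\in[0,2L].$$
The drift between arrivals exactly compensates these jumps. Thus $\mathcal M$ is a martingale with nonnegative jumps and predictable quadratic variation at most $4nL^2$. The exponential martingale inequality gives
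$$\Pr(\mathcal M_{k\delta}<-\rho)\le e^{-\rho^2/(8nL^2)},$$
which is negligible. Convexity of $-\log$ and (2) now give, except with probability $O(n^{-20})$,
$$d(q^*)\le\sum_{i\in B_k}\lambda_i(T_i)-\mathcal M_{k\delta}\le J_k+4\rho.\tag{11}$$

*Step 3: the search produces marginals close to $q^*$.* Let $\nu$ be the law of the path returned by $\mathsf{Search}(k,V^t)$. Let $\tilde q_i$ be the smoothed law of $O_i$ under $\nu$. Then $\tilde q$ is a predictor. If $\theta_k(t)\ge1/n$, Lemma 2 and (6) give, for every set $\mathcal A$,
$$\nu(\mathcal A)\le n^{-10}+2n\,\mu_{k,V^t}(\mathcal A).$$

Take $\mathcal A$ to be the set of paths that violate (11), or violate (10) for $\tilde q$. By Markov's inequality, $\mu_{k,V^t}(\mathcal A)\le n^{-10}$ except with probability $O(n^{-10})$. Then $\nu(\mathcal A)\le3n^{-9}$. Both losses lie in $[0,nL]$, so
$$\mathbb E_\nu[d(q^*)-d(\tilde q)]\le D_{k+1}+8\rho+1.$$
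Replacing the marginals of $\nu$ by $\tilde q_i$ changes the left side by at most $2L$. Hence
$$\kappa\sum_{i\in U}\mathsf D_{\mathsf{KL}}(\tilde q_i\|q_i^*)\le\Delta.\tag{12}$$

*Step 4: these marginals predict the true path.* Let $r_i=\tilde q_i/q_i^*\in[e^{-L},e^L]$. Define another predictor by
$$q_i'=q_i^*\,r_i^{-1/L}/N_i,\qquad N_i=\mathbb E_{q_i^*}\big[r_i^{-1/L}\big].$$
Its probabilities are at least $e^{-L-2}$. For $r\ge e^{-L}$,
$$r^{-1/L}-1+(r-1)/L\le14\,(r\log r-r+1).$$
For $r\ge1/2$, this follows by comparing second derivatives, since both sides vanish to first order at $r=1$. For $r<1/2$, the left side is below $2$ and the right side is above $2$. Taking expectations under $q_i^*$ gives $\log N_i\le14\,\mathsf D_{\mathsf{KL}}(\tilde q_i\|q_i^*)$.

By the definition of $q'$,
$$d(\tilde q)-d(q^*)=L\Big(d(q^*)-d(q')+\kappa\sum_{i\in U}\log N_i\Big).$$
Apply (10) to $q'$, and use (11) and (12). The right side is at most $15L\Delta$. With (9), (11) and (2), we obtain
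$$Z_k\prod_{i\in B_{k+1}}\tilde q_i(O_i)\ge e^{-16L\Delta}Z_{k+1}.\tag{13}$$
This holds on $\{\theta_k(t)\ge1/n\}$, outside an event of probability $O(n^{-10})$.

*Step 5: the computed guide.* Fix a true path and labels for which $\theta_k(t)\ge1/n$ and (13) hold. By Lemma 2 and Chebyshev's inequality, the following two events both occur, except with probability $n^{O(1)}/M\le e^{-\rho}$:

- at least half of the $M$ runs return $\hat Z\ge Z_k/(2n)$;
- every empirical frequency is within $e^{-L}/n$ of its mean.

Then $\bar Z\ge Z_k/(4n)$ and $q_i\ge(1-1/n)\tilde q_i$. By (13) and (3),
$$g\ge\frac{e^{-16L\Delta}}{16n}Z_{k+1}\ge e^{4\rho-R_{k+1}}Z_{k+1}.$$
This is (G2). ∎

### B. Proof of Theorem 2

We omit the conditioning on $S_0$. Let $E_u=\mathsf H(X^u|Y^n)$, which is nondecreasing in $u$. It is a difference of two table targets, so a successful design gives an estimate $\hat E_u$ within $4\rho$. Taking running maxima makes $\hat E_u$ nondecreasing, keeps $\hat E_0=0$ and preserves this accuracy.

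Let $r_u=\lceil\hat E_u/\log2\rceil$, and increase $r_n$ by $\lceil15\rho/\log2\rceil$. For each $u\ge1$, draw $r_u-r_{u-1}$ independent uniform parity checks on the first $u$ bits. The encoder maps the message into the kernel of these checks and adds a shared uniform dither. The input is then uniform and independent of the checks, and the decoder knows its syndrome. The message carries at least
$$(n-r_n)\log2\ge\mathsf I(X^n;Y^n)-C\rho$$
nats. Inequality (1) gives the second rate bound.

The decoder builds lists of prefixes, one bit at a time. It keeps an extension $x^u$ if it satisfies the first $r_u$ checks and
$$\hat P(x^u,Y^n)\ge e^{-\hat E_u-7\rho}\hat P(Y^n).\tag{14}$$
Each estimate uses fresh randomness, and $\hat P(Y^n)$ is computed once. The decoder stops if a list has more than $e^{15\rho}$ members. Its cost is thus at most $\Gamma$, after enlarging $C$.

By Definition 2 and Theorem 1, except with probability $O(n^{-4})$, the following hold for all $u$:
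$$|\log P(X^u|Y^n)+E_u|\le2\rho,\qquad\frac12\le\frac{\hat P(X^u,Y^n)}{P(X^u,Y^n)}\le\frac32 .$$
In this case every true prefix passes (14).

Condition on the record and on these estimates. Consider the wrong prefixes of length $u$ that first differ from $X^n$ at position $j+1$. By the first assertion of Theorem 1, the expected number of them that pass (14) is at most
$$2e^{\hat E_u+7\rho}P(X^j|Y^n)\le2e^{\hat E_u-\hat E_j+13\rho}.$$
Each satisfies the checks with probability $2^{-(r_u-r_j)}$, independently of its estimate.

Summing over $j$, each list has at most $e^{14\rho}$ wrong members in expectation. For the final list, the additional checks reduce this to $e^{-\rho}$. Markov's inequality bounds the probabilities of overflow and of a wrong final member. Adding the failure probability of the design gives a total error probability below $1/n$. ∎

### C. Proof of Theorem 3

It suffices to bound the error of each column when the earlier columns are supplied correctly. The pilots and dithers then make the rows independent and identically distributed. Column $i$ sees the memoryless channel $X_i\to e_i$. Together with its dither, this is a symmetric channel of capacity $\mathsf I(X_i;e_i)$.

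Let $p=\Pr(X_i=1|X^{i-1},Y^n,S_0)$. The ratio (4) differs from $p$ by at most
$$\frac{2\sum_{b\in\{0,1\}}|\hat P(X^{i-1}b,Y^n|S_0)-P(X^{i-1}b,Y^n|S_0)|}{P(X^{i-1},Y^n|S_0)} .$$
By Theorem 1, the expectation of this expression is at most $2n^{-5}$. Hence $\mathbb E|e_i-p|\le2/n$.

For $e\in[1/n,1-1/n]$, the binary divergence satisfies $\mathsf D_{\mathsf{KL}}(p\|e)\le|p-e|(1+\log n)$. Bounding entropy by cross entropy gives
$$\mathsf H(X_i|e_i)\le\mathsf H(X_i|X^{i-1},Y^n,S_0)+O(n^{-1}\log n).$$
Therefore $\sum_i\mathsf I(X_i;e_i)\ge\mathsf I(X^n;Y^n|S_0)-O(\log n)$.

Apply the result of Section II-C to each column, with the log-likelihood table of its channel. Divide the total rate by $n+m$ and use (1). A union bound over the columns gives the error probability. Each data bit requires two evaluations of $\hat P$, which gives the cost. ∎

### D. Proof of Theorem 4

#### 1) The channels

For a small absolute constant $c_0$, put
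$$w=\lfloor c_0\rho\rfloor,\qquad r=\lfloor\sqrt{m/(4w)}\rfloor,\qquad A=rw .$$
Then $r\le m^{1/4}$ and $A\ge\frac14\sqrt{mw}\ge m^{3/4}$.

*Segment* $j$ consists of the times $jA,\dots,jA+A-1$. The *class* of a time is its residue modulo $r$. For each $c\in\{0,\dots,r-1\}$, *block* $j$ takes:

- as input times, the class-$c$ times of segment $j-c$;
- as output times, the class-$c$ times of segment $j+2+c$.

Every time is an input time of exactly one block and an output time of exactly one block.

Given $\Phi:\{0,1\}^A\to\{0,1\}^A$, the channel applies $\Phi$ to the inputs of each block and emits the result at the output times of that block. Its state consists of the time modulo $A$ and the last $(2r+1)A$ inputs. This takes at most $4r^2w\le m$ bits. The uniform law on states is stationary. Under this law, transmission starts just after a uniform time $\Theta\in\{0,\dots,A-1\}$.

Choose $\Phi$ uniformly at random. We show that it has the required properties with probability at least $0.9$. The family consists of all $\Phi$ that have them.

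For a uniform block $\xi$, the symmetric capacity is $\mathsf H(\Phi(\xi))/A$. The collision probability of $\Phi(\xi)$ has mean at most $2^{1-A}$. Entropy is at least collision entropy, so Markov's inequality gives capacity at least $0.6$ with probability $1-o(1)$.

#### 2) The fluctuation bound

Fix $m\le n\le m^{3/2}$ and the parameters $u,\ell,a$ of Definition 2. Only blocks with $j\ge0$ and $(j+2)A\le\Theta+\ell$ have observed outputs that depend on unknown inputs. There are at most $n/A\le\sqrt n$ such blocks.

For each of them, let $\alpha_j$ count the inputs that are revealed neither by $S_0$ nor by $X_{B\cap[u]}$. Let $\beta_j$ count the observed outputs. Let $Q_j$ count the assignments to the unknown inputs that agree with these outputs. Then
$$\Sigma/\log2=|B\cap[u]|+\sum_j(\alpha_j-\log_2Q_j).$$

For fixed inputs and $B$, the variable $Q_j-1$ is binomial with parameters $2^{\alpha_j}-1$ and $2^{-\beta_j}$. By Markov's and Chebyshev's inequalities, $Q_j$ is within a factor $n^{40}$ of $2^{(\alpha_j-\beta_j)_+}$, except with probability $O(n^{-40})$. Outside these exceptions,
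$$\Sigma/\log2=\Psi+O(\sqrt n\log n),\qquad\Psi=|B\cap[u]|+\sum_j\min(\alpha_j,\beta_j).\tag{15}$$

Given $|B|$, the law of $B$ does not depend on $a$. Sum the conditional failure probabilities over $j,u,\ell$ and $|B|$, and apply Markov's inequality to $\Phi$. For all but a fraction $n^{-14}$ of the maps, (15) holds with probability at least $1-n^{-21}$ for every $u,\ell,a$. The sum of these fractions over $n\ge m$ is $o(1)$.

Given $\Theta$, adding or removing one element of $B$ changes $\Psi$ by at most $3$. By McDiarmid's inequality, $\Psi$ is within $\sqrt n\log n$ of $\mathbb E[\Psi|\Theta]$, except with negligible probability. It remains to bound the dependence of this mean on $\Theta$.

Write $\langle z\rangle=\min\{r,\max\{0,z\}\}$ and $z_j=j-\Theta/A$. Counting class by class shows that the conditional means of $\alpha_j$ and $\beta_j$ are within $O(1)$ of $\alpha(z_j)$ and $\beta(z_j)$, where
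$$\alpha(z)=(1-a)w\langle z+1\rangle+aw\langle z+1-u/A\rangle,\qquad\beta(z)=aw\langle\ell/A-z-2\rangle .$$

The function $\min(\alpha,\beta)$ is continuous and vanishes outside $(-1,\ell/A-2)$. It has $O(1)$ linear pieces, with slopes of magnitude at most $w$. The midpoint rule is exact on every unit cell without a breakpoint. Hence, for every $\Theta$,
$$\sum_j\min(\alpha(z_j),\beta(z_j))=\int\min(\alpha,\beta)+O(w).\tag{16}$$

Next, put $e_j=\mathbb E[|\alpha_j-\beta_j|\mid\Theta]-|\alpha(z_j)-\beta(z_j)|$. Then
$$\mathbb E[\min(\alpha_j,\beta_j)\mid\Theta]=\min(\alpha(z_j),\beta(z_j))-e_j/2+O(1).$$
The conditional variance of $\alpha_j-\beta_j$ is at most $\sigma^2=2Aa(1-a)$. By the Cauchy–Schwarz inequality,
$$|e_j|\le\min\Big\{\sigma,\frac{\sigma^2}{|\alpha(z_j)-\beta(z_j)|}\Big\}+O(1).$$

If $a\in\{0,1\}$, then $\sigma=0$ and every $e_j$ is $O(1)$. Otherwise, the breakpoints of the three clipped terms cut the range of $z$ into at most seven intervals, which do not depend on $\Theta$. There are two kinds of interval.

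- If some clipped term varies, $\alpha-\beta$ increases with slope at least $a(1-a)w$. The interval has length at most $r$, and $\sigma^2/(a(1-a)w)=2r$. Thus the sum of $|e_j|$ over it is $O(\sqrt A+r\log n)$.
- If all three terms are constant, the law of $\alpha_j-\beta_j$ depends on neither $j$ nor $\Theta$, apart from $O(1)$ blocks at the ends. The number of blocks varies with $\Theta$ by at most one. Thus the sum of $e_j$ varies with $\Theta$ by $O(\sqrt A)$.

Together with (16), this shows that $\mathbb E[\Psi|\Theta]$ varies by $O(w+\sqrt n\log n)$. So $\Sigma$ is within $O(w+\sqrt n\log n)$ of a constant with probability at least $1-n^{-20}$. For small enough $c_0$, the claimed fluctuation bound follows.

#### 3) The query bound

Let $\Phi$ be uniform, and fix $S_0$ and all random coins. Allow the parties to evaluate $\Phi$ directly; one evaluation answers one simulator query. Let the encoder and decoder each repeat the design phase.

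Only $b\le N/A$ blocks can both depend on the message and affect the received word. Call their inputs $\xi_1,\dots,\xi_b$. Give the decoder all of $\Phi(\xi_1),\dots,\Phi(\xi_b)$, and let it compute the other outputs from $S_0$. Make the encoder evaluate $\Phi$ at $\xi_1,\dots,\xi_b$. Each party now makes at most $Q+N$ evaluations, and we may assume that neither repeats one.

The *pattern* of a run lists, for each $j\le b$, two indices. The index $i_j$ identifies the encoder's evaluation at $\xi_j$. The index $d_j$ identifies the decoder's evaluation at $\xi_j$, and is $0$ if there is none. There are at most $(Q+N+1)^{2b}$ patterns.

Fix a pattern. Draw a uniform map $\Phi'$ and independent uniform words $\omega_i$ for $i\in\{i_1,\dots,i_b\}$. Run the encoder, answering evaluation number $i$ by $\omega_i$ for these indices and by $\Phi'$ otherwise. Let $\Phi$ be $\Phi'$ with these answers written in. For every message, $\Phi$ is uniform, and this run is the encoder's true run with $\Phi$.

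Now simulate the decoder on the received blocks $\omega_{i_1},\dots,\omega_{i_b}$. Answer its evaluation number $d_j$ by $\omega_{i_j}$, and all others by $\Phi'$. The simulated output is independent of the message. Whenever the true run has the chosen pattern, the true output equals the simulated one.

The probability of decoding correctly with this pattern is therefore at most $e^{-NR}$. Summing over patterns gives
$$0.9\cdot\tfrac34\le(Q+N+1)^{2N/A}e^{-NR}.$$
There are at least two messages, so $NR\ge\log2$. It follows that $Q+N+1\ge e^{RA/5}$. Since $A\ge c\sqrt{m\rho}$, the theorem is proved. ∎

### E. Proof of Theorem 5

Constants in this proof may depend on $P$. In both cases $|\varphi|=O(\sqrt n)$.

*Quantization.* Except with negligible probability, the noise samples and their conditional means given $S_0$ are at most $n/2$ in magnitude. On this event there is no clipping. Each relevant conditional output density is a Gaussian mixture whose log-gradient is $O(n^{3/2})$ on the observed quantization cell. The cell has diameter at most $n^{-5/2}$, so the log-density varies over it by $O(1/n)$.

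Consequently, the log-posteriors of $X^n$ given $(S_0,Y^n)$ and given $(S_0,\tilde Y^n)$ differ by $O(1/n)$ on this event. Both have second moment $O(n^2)$, so the complement contributes negligibly to their means. This proves the last assertion.

Fix $B$ and $u$. On the same event,
$$\Sigma=\text{constant}-\log p(\tilde Y_B|S_0,X_{B\cap[u]})+O(1).$$
Moreover, $\mathbb E[\Sigma|B]$ is an entropy and changes by at most $L$ when one element is added to $B$. By McDiarmid's inequality, it is within $O(\sqrt n\log^{3/2}n)$ of its mean, except with probability $n^{-30}$. It therefore suffices to prove concentration of the log-density for fixed $B$.

*The linear case.* Subtract the conditional mean and whiten the noise. The observation becomes $y=G\xi+\eta$, where $\xi$ is a vector of uniform signs and $\eta$ is standard Gaussian. The columns of $G$ satisfy $\|G_i\|\le P$.

Let $f(\xi,\eta)=\log p(G\xi+\eta)$. We have $\nabla\log p(y)=-\mathbb E[\eta|y]$. Jensen's inequality gives, for every vector $z$,
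$$\log p(y+z)-\log p(y)\ge-\langle\mathbb E[\eta|y],z\rangle-\|z\|^2/2 .$$
Let $\xi^{(i)}$ be $\xi$ with coordinate $i$ flipped. Then
$$f(\xi,\eta)-f(\xi^{(i)},\eta)\le2\big|\mathbb E[\langle\eta,G_i\rangle|y]\big|+2P^2 .$$
The left side has a symmetric law, so its $L^q$ norm is $O(\sqrt q)$ for $q\ge2$.

Martingale differences satisfy $\|\sum d_i\|_q^2\le(q-1)\sum\|d_i\|_q^2$ [24]. Revealing the signs one at a time thus gives
$$\|f-\mathbb E[f|\eta]\|_q=O(q\sqrt n).$$
A smooth function $F$ of a standard Gaussian vector satisfies $\|F-\mathbb EF\|_q\le C\sqrt q\,\big\|\|\nabla F\|\big\|_q$ [25]. This gives
$$\|\mathbb E[f|\eta]-\mathbb Ef\|_q=O\big(\sqrt{q(n+q)}\big).$$
With $q=30\log n$, we obtain $|f-\mathbb Ef|=O(\sqrt n\log n)$, except with probability $n^{-30}$.

*The nonlinear case.* Let $F(x)$ be the noiseless output on $B$, where $x$ includes the $m$ initial inputs. Up to a constant, the negative log-density is $\zeta^2/2$, where
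$$\zeta=\Big(-2\log\mathbb E_{x'}e^{-d(x')^2/2}\Big)^{1/2},\qquad d(x')=\|\eta_B+F(X)-F(x')\| .$$
Here $x'$ equals $X$ on the known coordinates and is uniform elsewhere.

Under the law of $x'$ tilted by $e^{-d^2/2}$, the mean of $d^2$ is at most $\zeta^2$, because divergence is nonnegative. Differentiating then shows that $\zeta$ is 1-Lipschitz in $d$ for the supremum norm. So $\zeta$ is 1-Lipschitz in $\eta$, and it changes by at most $2\sqrt{Pk}$ when $k$ inputs change.

Except with probability $n^{-30}$, the input is within Hamming distance $O(\sqrt{n\log n})$ of any fixed set of probability at least $1/2$. Apply this to the two sets on which $\mathbb E[\zeta|X]$ is at most and at least its median. With Gaussian concentration, $\zeta$ is within $O((n\log n)^{1/4})$ of a constant, except with probability $O(n^{-30})$.

Jensen's inequality gives $\mathbb E\zeta^2=O(n)$, so this constant is $O(\sqrt n)$. Hence $\zeta^2/2$ fluctuates by $O(n^{3/4}\log^{1/4}n)$, as required. ∎

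## VIII. Conclusions and Future Work

This paper determined the black-box cost of communicating near the symmetric capacity of an FSC. Up to logarithmic factors, its logarithm is $\sqrt{m\rho}$. The cost is therefore $|\mathcal S|^{o(1)}$ whenever $\rho=o(m/\log^4m)$, and it can be a fixed power of $|\mathcal S|$ when $\rho$ is proportional to $m$.

The results are asymptotic, and we make no claim of practicality at small memory. They concern uniform inputs and a known initial state. For channels with hidden states, they require a simulator that can resume from a stored state. The hard channels of Theorem 4 contain a clock and are periodic; we have not proved the converse for indecomposable channels.

The converse also does not apply to algorithms that exploit a particular model. Whether every binary-input intersymbol interference channel can be decoded near its symmetric capacity in time polynomial in $m$ is not settled here. It would also be useful to know when trained networks can replace the recursive guides of Algorithm 1.
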